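# The Agnostic Sample Complexity of Learning-Augmented Online Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Ge, Kumar and Panigrahi proposed regression as a way to generate predictions for online search. They showed that $\Omega(\epsilon^{-2}\ln(1/\delta))$ samples are needed to come within $\epsilon$ of the best expected competitive ratio with probability $1-\delta$. We determine this sample complexity up to absolute constants. Against strategy classes of pseudo-dimension $d$, with optimal costs in $[1,e^H]$, it is
$$\Theta\left(\min\left\{H,\ln\frac1\epsilon\right\}\cdot\frac{d+\ln(1/\delta)}{\epsilon^2}\right).$$
We also show that regression cannot attain this bound, whatever its loss function. For large $H$, a learner that selects a single predictor loses a further factor of $\ln(1/\epsilon)$. It loses a factor of $1/\epsilon$ if its online algorithm is deterministic and fixed in advance. Our optimal learner selects a committee of $O(\ln(1/\epsilon))$ strategies, using a loss function that rewards the committee for the poor performance of its worst member.

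## 1 Introduction

The predictions used by a learning-augmented online algorithm must themselves be learned from data. Anand, Ge, Kumar and Panigrahi [1] studied this step for the OnlineSearch problem. Here a request sequence is known in advance, but the point at which it stops is not. The algorithm stays feasible by buying optimal solutions for longer and longer prefixes, and it pays for all of them. Their learner fits a predictor of the optimal cost from a class $\mathcal F$, and passes its prediction to an algorithm called Predict-and-Double.

We consider the *agnostic* model, in which nothing is assumed about the relation between features and optimal cost. The natural goal, called *$\epsilon$-efficiency* in [1], is an expected competitive ratio within an additive $\epsilon$ of the best possible. For this goal, [1] proves a lower bound of $\Omega(\epsilon^{-2}\ln(1/\delta))$ samples. Its agnostic upper bound has a different form: the ratio is $1+O(\Delta_{\mathcal F})$, where $\Delta_{\mathcal F}$ measures how poorly $\mathcal F$ fits the data. That guarantee need not approach the best ratio as the sample grows. We therefore ask: *how many samples does $\epsilon$-efficiency require, and can a regression approach attain this number?*

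The obstacle is that the competitive ratio is a very large loss on rare inputs. Overestimating the optimum can cost a factor of $e^H$, and even after the algorithm is made robust it can cost a factor of $1/\epsilon$. Standard uniform convergence then gives a bound of order $d/\epsilon^3$, up to a logarithm.

### 1.1 Our Contributions

Let $L=\min\{H,\ln(1/\epsilon)\}$. We show that competing with the best strategy in a class of pseudo-dimension $d$ requires
$$\Omega\left(\frac{L\,(d+\ln(1/\delta))}{\epsilon^2}\right)$$
samples in the worst case (Theorem 3). In our hard instances the class contains a strategy that is optimal among all strategies, so the bound applies to $\epsilon$-efficiency exactly as defined in [1]. With a single feature value, it already improves the lower bound of [1] by a factor of $L$.

We give a learner that matches this bound in all four parameters (Theorem 2). Its output is also $O(1/\epsilon)$-competitive on every input.

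Finally, we determine how far the regression approach can be improved (Section 4). For $H\ge\ln(1/\epsilon)$ and constant $\delta$, the worst-case sample complexities are as follows.

| Output of the learner | Samples |
|---|---|
| One predictor, for a deterministic online algorithm fixed in advance | $\Theta(d\,\epsilon^{-3}\ln(1/\epsilon))$ |
| One predictor, and any online algorithm that sees only its prediction | $\Theta(d\,\epsilon^{-2}\ln^2(1/\epsilon))$ |
| Any strategy | $\Theta(d\,\epsilon^{-2}\ln(1/\epsilon))$ |

The first row assumes that the benchmark ratio is at most $4$, the ratio that doubling achieves without predictions.

### 1.2 Applicability of the Bounds

We measure a class of strategies by the pseudo-dimension of its competitive-ratio functions, as is usual in data-driven algorithm design [13]. For $N$ strategies, this is at most $\log_2N$.

The measure is also controlled by the pseudo-dimension $d$ of a predictor class $\mathcal F$. Suppose that, for each input, the cost of an online algorithm is piecewise monotone in the prediction, with $p$ pieces. Comparing this cost with a threshold takes at most $2p$ threshold tests on the prediction. By Sauer's lemma, the resulting strategy class has pseudo-dimension $O(d\ln(2p))$. Our lower bounds use a benchmark algorithm with $p=2$. For such algorithms, our bounds are therefore also tight in terms of the pseudo-dimension of $\mathcal F$.

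### 1.3 Motivation for a Committee Loss Function

We describe the ideas informally. Protecting a strategy against overshooting by a factor $t$ costs about $1/t$ in the ratio. Such overshoots are not worth preventing if their probability is below a small multiple of $1/t^2$. An optimal strategy can therefore have a ratio with tail of order $1/t^2$, and each of $L$ scales contributes a constant to its variance. Our lower bound hides the difference between two strategies in all these scales at once.

Conversely, a strategy with a heavier tail can be improved by protecting it. This reduces the effective variance to $O(L)$, but uniform convergence still loses a logarithm, because different good strategies may fail on different rare inputs.

A committee removes this logarithm. If its members fail on different inputs, we can protect each member only where it lags behind the others, and the combination beats their average. We therefore reward a committee for the *square of its worst ratio*. The worst ratio of an optimal committee then turns out to be an approximate envelope for all the good strategies in the class. Under an envelope, uniform convergence holds without the extra logarithm.

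### 1.4 Related Work

OnlineSearch is a form of online bidding [9]. The tradeoff between consistency and robustness for bidding is studied in [1, 3, 4, 10], and randomization is used to smooth such tradeoffs in [5]. Algorithms with several predictions appear in [12]. The learning of predictions for online algorithms is studied in [1, 2, 11, 16]. We know of no earlier improvement to the agnostic lower bound of [1].

The closest work in technique is that of Hanneke, Larsen and Zhivotovskiy [14] on binary classification with small optimal error. Building on [7], they exploit disagreement among near-optimal classifiers to remove a logarithmic factor, and they show that proper learners cannot remove it. Our committees follow the same principle, although our loss function, exchange argument and combining rule are different. Section 4 adapts their proper-learning construction to many cost scales. Rewarding diversity in an empirical objective is also familiar from $Q$-aggregation [17]. Our $1/t^2$ tails play a role like that of equal-revenue distributions in pricing from samples [15].

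## 2 OnlineSearch with Several Schedules

Let $\mathcal Z\subseteq[1,M]$ be the finite set of optimal costs of prefixes, and let $H=\ln M$. As in [1], we identify an input with its optimal cost $z\in\mathcal Z$. Buying $b\in\mathcal Z$ means buying the optimal solution of the longest prefix of cost $b$. This purchase *covers* every $z\le b$.

We assume $H\ge6$ throughout. All constants hidden by asymptotic notation are absolute.

**Definition 1.** A *schedule* $B$ is a finite sequence in $\mathcal Z$ that ends with $\max\mathcal Z$. Its cost $\operatorname{cost}(B,z)$ is the sum of its entries up to and including the first that covers $z$.

We first show how to combine $k$ schedules into one that improves on their average whenever one of them does very badly. Fix a cap $K\ge1000$ and an integer $1\le k\le\ln K$, and set
$$\lambda=\min\{H,\ln K\},\qquad \tau=\frac1{576\,kK}.$$

Below, $\theta$ ranges over $\{2^j:j\in\mathbb Z\}$. Since cost is nondecreasing in $z$, the $k$ sets $\{z:\operatorname{cost}(B_i,z)>\theta\}$ are nested. The *laggard* $i(\theta)$ is the index of the largest of these sets, with ties broken by the lowest index.

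> **Algorithm 1: Combine$(B_1,\dots,B_k)$**
>
> 1. Draw $I$ uniformly from $[k]$.
> 2. Independently draw $V$, which equals $32$ with probability $48\lambda/K$, has density $1/(2K)$ on $(32,K]$, and is $\infty$ otherwise.
> 3. Form the following purchases, each with a size and a time stamp:
>    - each entry of $B_I$, stamped with the sum of the entries up to and including it;
>    - for each $\theta$, a *safety* purchase of size $\theta$ with stamp $K\theta/2$;
>    - for each $\theta$ with $i(\theta)=I$, a *help* purchase of size $\theta/V$ with stamp $\theta/2$.
> 4. Round each size down to an element of $\mathcal Z$, and discard the purchase if there is none. Buy in order of stamps, stopping after $\max\mathcal Z$.

The law of $V$ is well defined because $48\lambda/K\le1/2$. Purchases of size below $1$ are discarded, so the result is a finite schedule.

**Theorem 1.** *Fix $z\in\mathcal Z$, and let*
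$$g_i=\min\left\{\frac{\operatorname{cost}(B_i,z)}z,\,K\right\},\qquad \bar g=\frac1k\sum_ig_i,\qquad \rho=\max_ig_i.$$
*The expected competitive ratio of Combine on $z$ is at most*
$$\bar g-18\tau\rho^2+O(\tau\lambda).$$
*For every outcome of $I$ and $V$, the ratio is at most $2K$.*

*Proof.* Fix $V$, and suppose $I=i$. Some purchase covering $z$ has stamp at most $g_iz$. If $\operatorname{cost}(B_i,z)\le Kz$, this is an entry of $B_i$. Otherwise it is the safety purchase with $z\le\theta<2z$.

The entries of $B_i$ with stamp at most $t$ sum to at most $t$. Hence, if a purchase with stamp $t\le\rho z$ covers $z$, the algorithm pays at most $t$ plus the safety and help purchases with stamps at most $\rho z$. We bound these two additions.

- The safety purchases have $\theta\le2\rho z/K$, so they total at most $4\rho z/K$. They are all discarded if $K>2\rho M$.
- The help purchases have $\theta\le2\rho z$, and each $\theta$ has only one laggard. Their total, *summed over all $k$ values of $i$*, is at most $4\rho z/V$. They are all discarded if $V>2\rho M$.

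In particular, the ratio is always at most $K+4+K/8\le2K$.

Next, choose $\theta$ with $\rho z/2\le\theta<\rho z$. Some schedule costs more than $\theta$ on $z$, so the laggard's does too. As $\theta<Kz$, we get $g_{i(\theta)}z>\theta$. If $V\le\rho/2$, the laggard's help purchase has size $\theta/V\ge z$ and so covers $z$. Its stamp satisfies
$$\theta/2<g_{i(\theta)}z-\theta/2\le g_{i(\theta)}z-\rho z/4.$$
Averaging over $I$, the ratio conditional on $V$ is at most
$$\bar g+\frac{4\rho}K\mathbf 1[K\le2\rho M]+\frac\rho k\left(\frac4V\mathbf 1[V\le2\rho M]-\frac14\mathbf 1[V\le\rho/2]\right).\tag{1}$$

It remains to average over $V$. Put $a=1/(2kK)=288\tau$ and $\Lambda=\ln\min\{K,2\rho M\}$, so that $0\le\Lambda\le\lambda+\ln(2\rho)$. The atom of $V$ at $32$ has mass $96ka\lambda$, and its density is $ka$. Using $k\le\ln K$, we obtain
$$\frac4K\mathbf 1[K\le2\rho M]\le8a\Lambda,\qquad \frac1k\,\mathbb E\left[\frac4V\mathbf 1[V\le2\rho M]\right]\le12a\lambda+4a\Lambda,$$
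$$\frac1{4k}\Pr[V\le\rho/2]=a\left(24\lambda+\frac\rho8-8\right)\mathbf 1[\rho\ge64].$$
Thus the expected ratio minus $\bar g$ is at most
$$a\rho\left(24\lambda+12\ln(2\rho)-\left(24\lambda+\frac\rho8-8\right)\mathbf 1[\rho\ge64]\right).$$
For $\rho\ge64$, this equals $a\rho(12\ln(2\rho)+8-\rho/8)\le-a\rho^2/16+O(a)$. For $\rho<64$, it is $O(a\lambda)$, and $a\rho^2/16=O(a)$. Since $a/16=18\tau$, the theorem follows. ∎

## 3 LearnToSearch: A Committee Approach

### 3.1 Preliminaries

An instance is a pair $(x,z)$ drawn from an unknown distribution $\mathbb D$ on $\mathbb X\times\mathcal Z$. A *strategy* $\pi$ maps each feature $x$ to a schedule. We write
$$\operatorname{cr}_\pi(x,z)=\frac{\operatorname{cost}(\pi(x),z)}z,\qquad \operatorname{cr}_{\mathbb D}(\pi)=\mathbb E_{(x,z)\sim\mathbb D}\operatorname{cr}_\pi(x,z).$$
For a randomized strategy, we also average over its random choices.

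A class of real functions *shatters* points $\xi_1,\dots,\xi_n$ if, for some $r_1,\dots,r_n$, the vectors $(\mathbf 1[g(\xi_i)>r_i])_{i\le n}$ take all $2^n$ values as $g$ ranges over the class. Its *pseudo-dimension* is the largest such $n$. For a class $\Pi$ of deterministic strategies, $\operatorname{Pdim}(\Pi)$ denotes the pseudo-dimension of $\{\operatorname{cr}_\pi:\pi\in\Pi\}$. We take $\Pi$ to be countable to avoid questions of measurability.

**Definition 2.** A possibly randomized strategy $\hat\pi$ is *$\epsilon$-efficient for $\Pi$* if
$$\operatorname{cr}_{\mathbb D}(\hat\pi)\le\inf_{\pi\in\Pi}\operatorname{cr}_{\mathbb D}(\pi)+\epsilon.$$
An *$(\epsilon,\delta)$-learner for $\Pi$* receives i.i.d. samples from $\mathbb D$ and, for every $\mathbb D$, outputs such a strategy with probability at least $1-\delta$.

When $\Pi$ contains an optimal strategy for $\mathbb D$, this is the notion of efficiency in [1].

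A *predictor* is a function $f:\mathbb X\to\mathcal Z$. An online algorithm with predictions is a map $\mathcal A$ from $\mathcal Z$ to schedules. Together with a predictor class $\mathcal F$, it defines the strategy class $\mathcal A\circ\mathcal F$. The algorithm $\mathrm{Trust}$ buys the predicted solution and then, if necessary, $\max\mathcal Z$.

From now on, $d\ge1$, $\delta\le1/8$, and $\epsilon$ is at most a sufficiently small absolute constant. Recall that $L=\min\{H,\ln(1/\epsilon)\}\ge6$.

### 3.2 The Sample Complexity of LearnToSearch

Let $g_\pi=\min\{\operatorname{cr}_\pi,K\}$. A *committee* is a tuple $\Psi=(\pi_1,\dots,\pi_k)\in\Pi^k$, with repetitions allowed. We write $\bar g_\Psi=\frac1k\sum_ig_{\pi_i}$ and $\rho_\Psi=\max_ig_{\pi_i}$. These are functions of $(x,z)$.

**Definition 3.** The *committee loss* is $\ell_\Psi=\bar g_\Psi-6\tau\rho_\Psi^2$.

> **Algorithm 2: A LearnToSearch algorithm with parameters $k$ and $K$**
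>
> **Training.** Choose $\hat\Psi=(\hat\pi_1,\dots,\hat\pi_k)$ whose average loss on the sample is within $\tau$ of the infimum over $\Pi^k$.
>
> **Testing.** Given $x$, run Combine$(\hat\pi_1(x),\dots,\hat\pi_k(x))$.

**Theorem 2.** *Let $\operatorname{Pdim}(\Pi)\le d$, and let $1\le k\le\frac12\ln(1/\epsilon)$ be an integer. For a suitable $K=\Theta(L/(k\epsilon))$, Algorithm 2 is an $(\epsilon,\delta)$-learner for $\Pi$ that uses*
$$O\left(\frac{\ln(1/\epsilon)}k\cdot\frac{L\,(d+\ln(1/\delta))}{\epsilon^2}\right)$$
*samples. Its output is $2K$-competitive on every input.*

For $k=\lfloor\frac12\ln(1/\epsilon)\rfloor$, the first factor is constant and $K=O(1/\epsilon)$. The resulting sample complexity is optimal.

**Theorem 3.** *There are a set $\mathcal Z\subseteq[1,e^H]$ and a predictor class $\mathcal F$ such that $\mathcal F$ and $\Pi=\mathrm{Trust}\circ\mathcal F$ have pseudo-dimension at most $d$, and every $(\epsilon,\delta)$-learner for $\Pi$ needs*
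$$\Omega\left(\frac{L\,(d+\ln(1/\delta))}{\epsilon^2}\right)$$
*samples. This holds even under the promise that $\Pi$ contains a strategy that is optimal for $\mathbb D$ among all strategies.*

### 3.3 Analysis of the Committee Learner

We write $Pg$ for the mean of $g$ under $\mathbb D$, and $P_mg$ for its average over $m$ samples.

Let $\mathcal G$ be a class of functions with $0\le g\le F$, where $F>0$. For $A\ge e$ and $v\ge1$, say that $\mathcal G$ has *type $(A,v)$ with envelope $F$* if the following holds. For every finitely supported probability measure $Q$ and every $\alpha\in(0,1]$, the class is covered by at most $(A/\alpha)^v$ balls of radius $\alpha\sqrt{QF^2}$ in $L^2(Q)$.

We use two published results. Part (i) below follows from [19, Theorem 2.6.7]. Part (ii) is the maximal inequality of [8, Corollary 5.1], combined with Talagrand's concentration inequality in the form of [6].

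**Lemma 4.**

*(i) A class of pseudo-dimension at most $D$, where $D\ge1$, has type $(A_0,2D)$ with any envelope. Here $A_0$ is an absolute constant.*

*(ii) Suppose $\mathcal G$ has type $(A,v)$ with envelope $F\le b$, and $\sup_gPg^2\le\sigma^2\le PF^2$ with $\sigma>0$. For $s\ge1$, with probability at least $1-e^{-s}$,*
$$\sup_{g\in\mathcal G}|Pg-P_mg|=O\left(\sigma\sqrt{\frac\Gamma m}+\frac{b\Gamma}m\right),\qquad\Gamma=v\ln\frac{A\sqrt{PF^2}}\sigma+s.$$

We need the following standard consequence.

**Lemma 5.** *Suppose $\mathcal G$ has type $(A,v)$ with constant envelope $b$. Let $m\ge v$, $s\ge1$ and $\Gamma=v\ln(Am/v)+s$. With probability at least $1-e^{-s}$, every $g\in\mathcal G$ satisfies*
$$|Pg-P_mg|=O\left(\sqrt{\frac{Pg^2\cdot\Gamma}m}+\frac{b\Gamma}m\right).$$

*Proof.* Let $J=\lceil\log_2(m/v)\rceil$ and $\sigma_j=b2^{-j}$ for $0\le j\le J$. Apply Lemma 4(ii) to each subclass $\{g:Pg^2\le\sigma_j^2\}$, with $s+\ln(J+1)$ in place of $s$, and take a union bound. The logarithmic term in each application is $O(\Gamma)$. For a given $g$, use the largest $j$ with $Pg^2\le\sigma_j^2$. Either $\sigma_j\le2\sqrt{Pg^2}$, or $j=J$ and $\sigma_j\le b\sqrt{v/m}\le b\sqrt{\Gamma/m}$. Both cases give the bound. ∎

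Let $\mathcal G=\{g_\pi:\pi\in\Pi\}$. For the analysis only, fix a committee $\Psi^*$ that minimizes $P\bar g_\Psi-\tau P\rho_\Psi^2$ up to an additive $\tau/k$. It depends on $\mathbb D$ but not on the sample. Set
$$E=\rho_{\Psi^*},\qquad\beta=P\bar g_{\Psi^*}-2\tau PE^2-\tau.$$
The next lemma is the key step. It says that a strategy can exceed $E$ substantially only if its mean is large.

**Lemma 6.** *Every $g\in\mathcal G$ satisfies*
$$Pg-\beta\ \ge\ \tau PE^2+k\tau P(g-E)_+^2.$$
*In particular, $\beta\le\inf_{\pi\in\Pi}\operatorname{cr}_{\mathbb D}(\pi)$.*

*Proof.* Let $g_1,\dots,g_k$ be the capped ratios of the members of $\Psi^*$. Let $E_i=\max_{j\ne i}g_j$, with $E_1=0$ if $k=1$. Replacing member $i$ by the strategy with capped ratio $g$ lowers the objective by at most $\tau/k$. Thus
$$\frac{Pg-Pg_i+\tau}k\ \ge\ \tau P\left(\max\{E_i,g\}^2-E^2\right).$$
We claim that, pointwise,
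$$\sum_i\left(\max\{E_i,g\}^2-E^2\right)\ \ge\ k(g-E)_+^2-E^2.$$
Where $g\ge E$, each term equals $g^2-E^2\ge(g-E)^2$. Where $g<E$, at most one term is nonzero, and that term is at least $-E^2$. Summing the $k$ inequalities therefore gives
$$Pg-P\bar g_{\Psi^*}+\tau\ \ge\ k\tau P(g-E)_+^2-\tau PE^2,$$
which is the first statement. The second follows from $g_\pi\le\operatorname{cr}_\pi$. ∎

**Lemma 7.** *Let $D=d+\lceil\ln(3/\delta)\rceil$ and $m=\lceil D\ln K/(k\tau^2\lambda)\rceil$. With probability at least $1-\delta$, all $g\in\mathcal G$ and all committees $\Psi$ satisfy*
$$|Pg-P_mg|\le\tfrac12(Pg-\beta)+O(\tau\lambda),\tag{2}$$
$$|P\rho_\Psi^2-P_m\rho_\Psi^2|\le\tfrac12P\rho_\Psi^2+O(\lambda).\tag{3}$$

*Proof.* Put $\gamma=D\ln K/m$. Our parameters satisfy
$$\gamma\le k\tau^2\lambda,\qquad D/m\le\tau^2\lambda,\qquad kK\tau\le1,\qquad 2k\le m/D\le K^{O(1)}.$$
We apply three concentration bounds, each with $s=D$ and hence with failure probability at most $\delta/3$.

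Write $g=\min\{g,E\}+(g-E)_+$. Applying a fixed nondecreasing map to the function values at each point does not increase pseudo-dimension. So $\mathcal G$ and the two classes of summands all have pseudo-dimension at most $D$.

For the functions $\min\{g,E\}$, use Lemma 4 with envelope $E$ and $\sigma^2=PE^2$. Here $\Gamma=O(D)$, with no logarithmic factor. By the AM–GM inequality, the deviation is
$$O\left(\sqrt{PE^2\cdot\tau^2\lambda}+K\tau^2\lambda\right)\le\frac\tau2PE^2+O(\tau\lambda).$$
For the functions $(g-E)_+$, use Lemma 5 with envelope $K$. Here $\Gamma/m=O(\gamma)$, so the deviation is
$$O\left(\sqrt{P(g-E)_+^2\cdot\gamma}+K\gamma\right)\le\frac{k\tau}2P(g-E)_+^2+O(\tau\lambda).$$
Adding these bounds and applying Lemma 6 proves (2).

For (3), any two tuples in $[0,K]^k$ satisfy
$$\left|\max_ig_i^2-\max_i(g_i')^2\right|\le2K\Big(\sum_i(g_i-g_i')^2\Big)^{1/2}.$$
Taking products of covers of $\mathcal G$ shows that $\{\rho_\Psi^2\}$ has type $(2A_0\sqrt k,\,2Dk)$ with envelope $K^2$. Apply Lemma 5, with $\Gamma/m=O(k\gamma)$ and $P\rho_\Psi^4\le K^2P\rho_\Psi^2$. The deviation is
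$$O\left(\sqrt{P\rho_\Psi^2\cdot K^2k\gamma}+K^2k\gamma\right).$$
Since $K^2k\gamma\le(kK\tau)^2\lambda\le\lambda$, this proves (3). ∎

*Proof of Theorem 2.* Take $m$ as in Lemma 7, and assume (2) and (3). By averaging, (2) also holds for each $\bar g_\Psi$. For the reference committee,
$$P_m\ell_{\Psi^*}-\beta\le\tfrac32(P\bar g_{\Psi^*}-\beta)-3\tau PE^2+O(\tau\lambda)=O(\tau\lambda),$$
by the definition of $\beta$. For the learned committee,
$$P_m\ell_{\hat\Psi}-\beta\ge\tfrac12(P\bar g_{\hat\Psi}-\beta)-9\tau P\rho_{\hat\Psi}^2-O(\tau\lambda).$$
Since $P_m\ell_{\hat\Psi}\le P_m\ell_{\Psi^*}+\tau$, we conclude that
$$P\bar g_{\hat\Psi}-18\tau P\rho_{\hat\Psi}^2\le\beta+O(\tau\lambda).$$
By Theorem 1 and Lemma 6, the output of Algorithm 2 has expected ratio at most $\inf_{\pi\in\Pi}\operatorname{cr}_{\mathbb D}(\pi)+O(\tau\lambda)$.

Now set $K=CL/(k\epsilon)$ for a large absolute constant $C$, so that $\tau=\epsilon/(576\,CL)$. For small enough $\epsilon$, we have $1000\le\epsilon^{-1/2}\le K\le\epsilon^{-2}$. Hence $k\le\ln K$ and $L/2\le\lambda\le2L$. The error $O(\tau\lambda)$ is at most $\epsilon$ when $C$ is large, and
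$$m=O\left(\frac{D\,L\ln(1/\epsilon)}{k\epsilon^2}\right).$$
The worst-case bound of $2K$ is part of Theorem 1. ∎

### 3.4 The Lower Bound

Ratios are unchanged when all costs are scaled, so in the lower bounds we normalize $\max\mathcal Z=1$. We may also assume that schedules are increasing, since an entry no larger than an earlier one can be deleted. We first identify purchases that are too small to be useful.

**Lemma 8.** *Let $\mu$ be a finite measure on $\mathcal Z$. Put $w(z)=\mu(z)/z$ and $W=\sum_zw(z)$. Suppose an increasing schedule $B$ begins with $b<1$, and $\sum_{z\le b}w(z)\le bW$. Then deleting $b$ does not increase $\sum_zw(z)\operatorname{cost}(B,z)$.*

*Proof.* For $z>b$, the cost falls by $b$. For $z\le b$, it rises by at most $1-b$. The total change is at most $\sum_{z\le b}w(z)-bW\le0$. ∎

Let $n=\lfloor L\rfloor$ and $\mathcal Z=\{2^{-l}:0\le l\le n\}$. The log-range of $\mathcal Z$ is at most $H$.

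**Lemma 9.** *There are distributions $\mu_+$ and $\mu_-$ on $\mathcal Z$ with the following properties.*

1. *Under $\mu_+$, the schedule $(\frac12,1)$ is optimal, and every increasing schedule without $\frac12$ is worse by at least $16\epsilon$.*
2. *Under $\mu_-$, the schedule $(1)$ is optimal, and every increasing schedule with $\frac12$ is worse by at least $16\epsilon$.*
3. *The KL divergence between them, in either direction, is at most some $\kappa=O(\epsilon^2/L)$.*

*Proof.* Set $p_l=4^{-l-1}$ for $2\le l\le n$. Choose $p_0$ and $p_1$ so that
$$\sum_{l\ge0}p_l=1,\qquad p_0=\sum_{l\ge1}2^lp_l.$$
Then $3p_1=1-\sum_{l\ge2}(1+2^l)p_l\ge1-\frac1{48}-\frac18$. Hence $p_1>\frac14$ and $p_0>\frac12$.

Let $\eta=128\epsilon/(n-1)$. Since $2^n\le\epsilon^{-\ln2}$, we have $\eta2^n\le\frac12$ for small $\epsilon$. Define
$$\Delta_l=\eta2^{-l-2}\quad(2\le l\le n),\qquad\Delta_1=0,\qquad\Delta_0=-\sum_{l\ge2}\Delta_l.$$
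We have $|\Delta_0|\le\eta/8$ and $|\Delta_l|\le p_l/2$ for all $l$. Therefore $\mu_\pm(2^{-l})=p_l\pm\Delta_l$ defines two distributions.

Under either one, $W\ge1$, and for $l\ge2$,
$$\sum_{z\le2^{-l}}w(z)\le\frac32\sum_{j\ge l}2^{-j-2}\le2^{-l}W.$$
By Lemma 8, we can delete the entries below $\frac12$ one at a time without increasing the expected ratio. This leaves either $(1)$ or $(\frac12,1)$. The expected ratio of the former minus that of the latter is
$$\frac12\Big(\sum_{l\ge1}2^l\mu_\pm(2^{-l})-\mu_\pm(1)\Big)=\pm\frac12\left(\frac{(n-1)\eta}4+|\Delta_0|\right).$$
Its magnitude is at least $16\epsilon$, which proves the first two properties.

Finally, the KL divergence is at most the $\chi^2$ divergence, which is at most
$$\sum_l\frac{(2\Delta_l)^2}{p_l/2}\le2(n-1)\eta^2+\frac{\eta^2}4=O(\epsilon^2/L).\qquad∎$$

*Proof of Theorem 3.* Let $\mathbb X=[d]$, and let $\mathcal F$ consist of all functions from $\mathbb X$ to $\{\frac12,1\}$. Both $\mathcal F$ and $\Pi$ have $2^d$ members, so their pseudo-dimensions are at most $d$.

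For $\omega\in\{+,-\}^d$, let $\mathbb D_\omega$ draw $x$ uniformly and then draw $z\sim\mu_{\omega_x}$. By Lemma 9, $\Pi$ contains an optimal strategy for $\mathbb D_\omega$.

Given the output of a learner that uses $m$ samples, guess $\omega_x=+$ if its schedule at $x$ contains $\frac12$ with probability at least one half. Otherwise guess $\omega_x=-$. A wrong guess means that the excess ratio conditional on $x$ is at least $8\epsilon$. Thus an $\epsilon$-efficient output gives at most $d/8$ wrong guesses, and the expected fraction of wrong guesses is at most $\frac18+\delta\le\frac14$.

If two sign vectors differ in one coordinate, their sample distributions have KL divergence at most $m\kappa/d$. For uniformly random $\omega$, Pinsker's inequality then shows that each guess is wrong with probability at least $\frac12\big(1-\sqrt{m\kappa/(2d)}\big)$. This is Assouad's argument; see [18, Chapter 2]. Hence $m\ge d/(2\kappa)$.

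For the dependence on $\delta$, put all the mass on one feature. The same guess distinguishes $\mu_+$ from $\mu_-$, with error at most $\delta$ under each. By the Bretagnolle–Huber inequality [18, Chapter 2], the two error probabilities sum to at least $\frac12e^{-m\kappa}$. Therefore
$$m\ge\frac{\ln(1/(4\delta))}\kappa\ge\frac{\ln(1/\delta)}{3\kappa}.$$
Since $\kappa=O(\epsilon^2/L)$, the larger of the two bounds proves the theorem. ∎

## 4 Inadequacy of a Single Predictor

A *single-predictor learner* outputs a strategy $\mathcal A\circ f$, where $f\in\mathcal F$ and $\mathcal A$ maps predictions to possibly random schedules. Both $f$ and $\mathcal A$ may depend on the sample in any way. The learner is *preset* if $\mathcal A$ is deterministic and is chosen before the sample is seen.

Regression with any loss function, followed by Predict-and-Double with a fixed accuracy parameter, is a preset learner. If that parameter is tuned on the data, as in the agnostic algorithm of [1], the result is still a single-predictor learner.

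**Theorem 10.** *For each statement below, there are a set $\mathcal Z$ of log-range at most $H$ and a class $\mathcal F$ for which it holds. In both cases, $\mathcal F$ and $\Pi=\mathrm{Trust}\circ\mathcal F$ have pseudo-dimension at most $d$.*

*(a) Every single-predictor $(\epsilon,\frac18)$-learner for $\Pi$ needs $\Omega(dL^2/\epsilon^2)$ samples.*

*(b) Every preset $(\epsilon,\frac18)$-learner for $\Pi$ needs $\Omega(dL\min\{e^H,1/\epsilon\}/\epsilon^2)$ samples.*

Both parts use one construction, adapted from [14]. Let $N\ge64$ be an integer. Let $\nu'\le\nu$ be nonnegative measures on $\mathcal Z\setminus\{1\}$, where $\nu$ is positive and its total mass $|\nu|$ is at most $1/(2N)$.

**Features.** There are $d$ blocks. Block $j$ has a common feature $(j,\bot)$, whose optimal cost is $1$. For each $i\in[N]$ and $y\in\mathcal Z\setminus\{1\}$, it also has a rare feature $(j,i,y)$, whose optimal cost is $y$.

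**Predictors.** For $u\in[N]^d$, the predictor $f_u$ outputs $1$ on the features $(j,u_j,y)$, and outputs the correct cost everywhere else. Let $\mathcal F=\{f_u\}$.

At any point of block $j$, both the prediction and the ratio of Trust depend on $u$ through at most one indicator $\mathbf 1[u_j=i]$. Two such indicators in the same block cannot take all four joint values. Hence $\mathcal F$ and $\Pi$ have pseudo-dimension at most $d$.

**Distributions.** For $u^*\in[N]^d$, the distribution $\mathbb D_{u^*}$ chooses a block $j$ uniformly. Within it, the feature $(j,i,y)$ has probability $\nu'(y)$ if $i=u_j^*$, and $\nu(y)$ otherwise. The common feature receives the remaining probability, which is at least $\frac12$.

Define
$$G=\sum_y(\nu(y)-\nu'(y))\left(\frac1y-1\right),\qquad\chi=\sum_y\frac{(\nu(y)-\nu'(y))^2}{\nu(y)}.$$

**Lemma 11.** *Suppose $G\ge2\epsilon$. Suppose also that, for every $u^*$, a procedure given $m$ samples from $\mathbb D_{u^*}$ finds, with probability at least $7/8$, a vector $u$ such that $\mathrm{Trust}\circ f_u$ is $\epsilon$-efficient for $\Pi$. Then $m\ge d\ln N/(16\chi)$.*

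*Proof.* No $f_u$ underestimates the cost on the support of $\mathbb D_{u^*}$. So the expected ratio of $\mathrm{Trust}\circ f_u$ exceeds that of $\mathrm{Trust}\circ f_{u^*}$ by exactly $G\,|\{j:u_j\ne u_j^*\}|/d$. On success, $u$ therefore agrees with $u^*$ in at least $d/2$ coordinates.

Let $\mathbb D_0$ be the distribution that uses $\nu$ for every $i$. Bounding KL divergence by $\chi^2$ divergence and applying Cauchy–Schwarz gives
$$\mathrm{KL}(\mathbb D_{u^*}\|\mathbb D_0)\le\chi+2(|\nu|-|\nu'|)^2\le\chi+2|\nu|\chi\le2\chi.$$

Choose $u^*$ uniformly. With samples from $\mathbb D_{u^*}$, agreement in at least $d/2$ coordinates has probability at least $7/8$. With samples from $\mathbb D_0$, the output is independent of $u^*$, and this probability is at most $2^dN^{-d/2}$. The data processing inequality, applied to this event, gives
$$2m\chi\ge\frac78\cdot\frac d2\ln\frac N4-\ln2\ge\frac{d\ln N}8,$$
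where the last step uses $N\ge64$. ∎

*Proof of Theorem 10.* **(a)** Let $h=\lfloor L/2\rfloor\ge3$, $N=4^h$ and $\eta=16\epsilon/h$. Take $\mathcal Z=\{1\}\cup\{2^{-l}:h<l\le2h\}$, and set
$$\nu(2^{-l})=4^{-l-1},\qquad\nu'(2^{-l})=(1-\eta2^l)\,\nu(2^{-l}).$$
For small $\epsilon$ we have $\eta4^h\le1$, so $\nu'\ge0$. Moreover,
$$N|\nu|\le\frac1{12},\qquad G\ge\frac{\eta h}8=2\epsilon,\qquad\chi=\frac{\eta^2h}4=\frac{64\epsilon^2}h.$$

We claim that, for all $u$ and $u^*$, Trust is an optimal way to use $f_u$ under $\mathbb D_{u^*}$. A prediction below $1$ is always correct, and Trust then has ratio $1$. For the prediction $1$, consider the measure $\mu(y)=\Pr[f_u(x)=1,\ z=y]$. We have $\mu(1)\ge\frac12$ and $\mu(y)\le\nu(y)$ for $y<1$. In the notation of Lemma 8,
$$\sum_{z\le2^{-l}}w(z)\le2^{-l-1}\le2^{-l}W\qquad(h<l\le2h).$$
So the schedule $(1)$ is optimal for this prediction, which proves the claim.

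Consequently, whenever $\mathcal A\circ f_u$ is $\epsilon$-efficient, so is $\mathrm{Trust}\circ f_u$. Lemma 11 gives $m=\Omega(dh^2/\epsilon^2)$.

**(b)** Let $R=\min\{e^H,1/(2\epsilon)\}$, $N=\lfloor R\rfloor\ge64$ and $\mathcal Z=\{1/R,1\}$. Set $\nu(1/R)=1/(2R)$ and $\nu'=(1-8\epsilon)\nu$. Then
$$N|\nu|\le\frac12,\qquad G=4\epsilon\,\frac{R-1}R\ge2\epsilon,\qquad\chi=\frac{32\epsilon^2}R.$$

Suppose the preset algorithm starts by buying $1/R$ when the prediction is $1$. On the distribution concentrated at a common feature, its ratio is at least $1+1/R\ge1+2\epsilon$ for every predictor, whereas Trust has ratio $1$. The learner would then fail.

The algorithm must therefore start by buying $1$ on this prediction. Under each $\mathbb D_{u^*}$, it then does no better than Trust with the same predictor. Lemma 11 gives $m=\Omega(dR\ln R/\epsilon^2)$, and $\ln R=\Theta(L)$. ∎

**Matching upper bounds.** Both parts are tight when $H\ge\ln(1/\epsilon)$. Let $\Pi=\mathcal A_0\circ\mathcal F$ have pseudo-dimension at most $d$, and let $\delta$ be constant.

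With $k=1$, Algorithm 2 is a single-predictor learner. By Theorem 2, it uses $O(d\,\epsilon^{-2}\ln^2(1/\epsilon))$ samples.

For a preset learner, take $k=1$, $K=1/\epsilon$ and $V=\infty$ in Combine, and minimize $P_mg_\pi$ up to an additive $\epsilon$. By (1), the resulting ratio is pointwise at most $(1+4\epsilon)g_\pi$. Take $m=\lceil d\,\epsilon^{-3}\ln(1/\epsilon)\rceil$. Since $Pg^2\le KPg$ and $Pg\ge1$, Lemma 5 gives $|Pg-P_mg|=O(\epsilon)Pg$ for all $g\in\mathcal G$. The learner is therefore within a factor $1+O(\epsilon)$ of the benchmark. If the benchmark is at most $4$, rescaling $\epsilon$ makes the output $\epsilon$-efficient. In the instances of part (b), the benchmark is at most $3/2$.

## 5 Conclusion, Limitations, and Future Work

The agnostic lower bound of [1] can be raised to $\Omega(L(d+\ln(1/\delta))/\epsilon^2)$, and no further for strategy classes of pseudo-dimension $d$. A better loss function for a single predictor cannot attain this bound, while a logarithmic number of jointly trained strategies can.

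Our results concern worst-case sample complexity in the agnostic model. Like [1], we assume a routine that minimizes the empirical loss, and ours must optimize over committees. It would be useful to replace it by a small number of calls to an ordinary regression routine. Our lower bounds hold in the model of [1], where an algorithm buys optimal solutions of prefixes. A particular application may allow other actions and so be easier to learn.

Finally, the learning argument uses the structure of OnlineSearch only through Theorem 1. A similar combining inequality for another online problem would yield a corresponding sample complexity bound for that problem.
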